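\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\prog}{prog}

\title{Accelerated Spatio-Temporal Gradient Tracking and the Exact\\
Round Complexity of Distributed Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distributed stochastic optimization, $n$ nodes with different data each compute
$\tau$ noisy gradients between communication rounds. The best known upper and lower
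bounds on the number of rounds differ by logarithmic factors. We close this gap for
smooth strongly convex and smooth nonconvex objectives, over both random
time-varying graphs and fixed undirected graphs. The upper bounds are attained by
AST-GT, an accelerated relative of the spatio-temporal gradient tracking method
ST-GT \citep{huang2025}. With condition number $\kappa$ and connectivity parameter
$\rho$, it lowers the factor $\kappa/(1-\rho)^2$ of ST-GT to $\sqrt\kappa/(1-\rho)$,
and it replaces the $\epsilon^{-1/2}$ dependence of the network noise term by a
squared logarithm. We then prove that the remaining logarithms are necessary for
all zero-respecting algorithms, including those with local updates. The
lower bounds match the upper bounds up to absolute constants. In particular, the
minimax complexity can exceed the sum of the statistical and the noiseless
complexities by an unbounded factor.
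\end{abstract}

\noindent\textbf{Keywords:} Distributed optimization, gradient tracking, minimax complexity.

\section{Introduction}

When training data are spread over many devices, a common model must be learned by
local computation and by messages between neighbors. The task is to solve
\begin{equation}\label{eq:prob}
\min_{x\in\R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where node $i$ observes $f_i$ only through stochastic gradients of variance at most
$\sigma^2$. Since messages are expensive, each node computes $\tau$ gradients per
communication round, and the cost of a method is its number of rounds.

Two obstacles limit every method. Enough samples must be drawn to average out the
noise, and information must cross the network many times because the $f_i$ differ.
The standard lower bounds add these two costs, and the best algorithms attain the
sum up to logarithmic factors. We show that there is a third cost. Before many
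nodes can usefully sample near a new point, that point has to reach them. We
determine this cost exactly and give an algorithm that pays no more.

\subsection{Related Work}

\textbf{Gradient tracking with local computation.}
Scaffold \citep{karimireddy2020} and gradient tracking \citep{xu2015,nedic2017}
correct the drift caused by heterogeneous data. Decentralized methods with local
steps include K-GT \citep{liu2024}, LED \citep{alghunaim2024} and LMT
\citep{huangpu2025}. Our starting point is ST-GT \citep{huang2025}, which tracks a
time average of the local gradients over random graphs that contract in mean square
by a factor $\rho$. For $L$-smooth, $\mu$-strongly convex objectives, its stated
complexity for reaching squared distance $\epsilon'$ from the solution is
\begin{equation}\label{eq:source}
\tilde{\mathcal O}\Big(\frac{L}{\mu(1-\rho)^2}+\frac{\sigma^2}{\mu^2n\tau\epsilon'}
+\sqrt{\frac{L\sigma^2}{\mu^3(1-\rho)^3\tau\epsilon'}}\Big).
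\end{equation}

\textbf{Optimal and nearly optimal methods.}
Without noise, the strongly convex complexity is known for fixed \citep{scaman2017}
and time-varying \citep{kovalev2021} networks, and accelerated gradient tracking
attains it \citep{lilin2024}. With noise, the best results we know are those of
\citet{sunyuan2026} and \citet{kluger2026}. Both concern fixed graphs and are
optimal up to logarithmic factors. For nonconvex problems, \citet{lu2021} and
\citet{yuan2022} give upper and lower bounds for fixed graphs, and
\citet{huangyuan2022} do so for time-varying graphs. These bounds also differ by
logarithmic factors.

\textbf{Lower-bound techniques.}
We use the zero-chains of \citet{nesterov2004} and \citet{carmon2020}, the random
hiding of a coordinate due to \citet{arjevani2023}, and the splitting of a chain
between two groups of nodes \citep{arjevani2015,scaman2017}. \citet{woodworth2021}
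applied random hiding to convex chains with bounded slopes. Closest to our argument,
\citet{tyurin2024} follow the random progress of a chain through a graph with
communication delays, and obtain time complexities that are tight up to a
logarithmic factor.

\subsection{Contributions}
\begin{itemize}
\item We propose AST-GT and bound its round complexity for strongly convex
(Theorem~\ref{thm:sc}) and nonconvex (Theorem~\ref{thm:nc}) objectives. No uniform
bound on data heterogeneity is needed. The strongly convex bound improves
\eqref{eq:source} polynomially in $L/\mu$, in $1/(1-\rho)$ and, in the last term, in
the accuracy. Unlike in the nearly optimal results above, its statistical and
noiseless terms both appear without extra logarithmic factors.
\item We prove matching lower bounds (Theorem~\ref{thm:lb}). They contain a term in
which noise and network interact, and this term can dominate the two classical ones.
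To our knowledge, these are the first characterizations of the two complexities
up to absolute constants.
\end{itemize}

\textbf{Paper organization.}
Section~\ref{sec:alg} describes the model and the algorithm, and
Section~\ref{sec:conn} relates the algorithm to earlier ones.
Section~\ref{sec:res} states the three theorems, and Section~\ref{sec:concl} lists
open questions. The theorems are proved in Appendix~\ref{app}.

\textbf{Notations.}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the
spectral norm, and $\J=\one\one^\top/n$. A matrix $X\in\R^{n\times p}$ has rows
$x_i^\top$, row mean $\bar x^\top$ and deviation $\hat X=(\I-\J)X$. The matrix
$\nabla F(X)$ has rows $\nabla f_i(x_i)^\top$. The symbols $\mathcal O$, $\Omega$,
$\Theta$, $\gtrsim$ and $\asymp$ hide absolute constants only, whereas
$\tilde{\mathcal O}$ also hides logarithms.

\section{Problem Formulation and AST-GT Algorithm}\label{sec:alg}

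\subsection{Distributed Stochastic Optimization}

All nodes start from a common point $x_0$. In round $r=1,2,\dots$, each node makes up
to $\tau$ successive queries to its gradient oracle. Then node $i$ receives a message
from each node $j$ with $[W_r]_{ij}\ne0$. After a prescribed number $R$ of rounds,
each node outputs its own point $x_i^{\out}$.

\begin{assum}[Connectivity]\label{as:net}
The matrices $W_r$ are doubly stochastic, $\rho\in[0,1)$, and we are in one of two
settings.
\begin{itemize}
\item[(V)] The $W_r$ are independent of each other and of the samples, and
$\E\|W_r-\J\|_2^2\le\rho$. Here we put $\chi=1/(1-\rho)$.
\item[(F)] $W_r=W$ is fixed, symmetric and known to the nodes, and
$\|W-\J\|_2^2\le\rho$. Here we put $\chi=1/\sqrt{1-\rho}$.
\end{itemize}
\end{assum}

Setting (V) is that of \citet{huang2025}, with independence made explicit. Some such
condition is needed, since otherwise all $W_r$ could equal $\I$ with probability
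$\rho$. In (V) the graphs may be directed and, in individual rounds, disconnected.

\subsection{The AST-GT Algorithm}

The algorithm communicates through the following operation. Its spectral norm governs
stability, and its Frobenius norm governs how much noise survives mixing.

\begin{prop}[Mixing block]\label{prop:mix}
Let Assumption~\ref{as:net} hold and $\theta\in(0,1/2]$. In
$\mathcal O(\chi\log(1/\theta))$ rounds, the nodes can multiply their vectors by a
matrix $M$ such that $M\one=\one$, $\one^\top M=\one^\top$, and
\begin{equation}\label{eq:mix}
\E\|M-\J\|_2^2\le\theta,\qquad \tfrac1n\E\|M-\J\|^2\le(1-\rho)\chi\theta .
\end{equation}
\end{prop}

\begin{proof}
In (V), let $M$ be the product of $t=\lceil\chi\log(1/\theta)\rceil$ consecutive
matrices $W_r$. Then $M-\J$ is the product of the $W_r-\J$, so independence gives
$\E\|M-\J\|_2^2\le\rho^t\le\theta$. The second bound follows because $(1-\rho)\chi=1$.

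In (F), take $M=W=\J$ if $\rho=0$. Otherwise let
$P=\mathcal T_t(W/\sqrt\rho)/\mathcal T_t(1/\sqrt\rho)$, where $\mathcal T_t$ is the
Chebyshev polynomial of degree $t=\lceil\chi\log(4/\theta)\rceil$. Since
\[
\mathcal T_t(1/\sqrt\rho)=\cosh\big(t\operatorname{artanh}\sqrt{1-\rho}\big)\ge e^{t/\chi}/2,
\]
we have $\|P-\J\|_2^2\le\theta$. Choose a maximal set of centers at pairwise graph
distance greater than $2\lceil\chi\rceil$, and grow a breadth-first forest from them.
Its trees have depth at most $2\lceil\chi\rceil$. The graph is connected, so if there
are at least two centers, the balls of radius $\lceil\chi\rceil$ around them are
disjoint and have more than $\chi$ nodes each. Hence there are at most
$\max\{1,n/\chi\}$ trees.

Let $Q$ average within each tree. Summing towards the roots and broadcasting back
applies $Q$ in $\mathcal O(\chi)$ rounds. The matrix $Q-\J$ is an orthogonal
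projection of rank at most $n/\chi=n(1-\rho)\chi$. Thus $M=PQ$, for which
$M-\J=(P-\J)(Q-\J)$, satisfies \eqref{eq:mix}.
\end{proof}

Let $f^*=\inf f$, and let $\Delta>0$ and $\zeta$ satisfy
\[
f(x_0)-f^*\le\Delta,\qquad \frac1n\sum_{i=1}^n\|\nabla f_i(x_0)-\nabla f(x_0)\|^2\le\zeta^2 .
\]
Note that $\zeta$ concerns only the starting point. Algorithm~\ref{alg} runs in $K$
phases. Phase $k$ has a target noise level $\nu_k>0$, which determines its sampling
time and its mixing accuracy:
\begin{equation}\label{eq:param}
B_k=\Big\lceil\chi+\frac{\sigma^2}{n\tau\nu_k}\Big\rceil,\qquad
\frac1{\theta_k}=200+\frac{(1-\rho)\sigma^2}{\tau\nu_k}+\frac{\zeta^2}{L\Delta}\,1_{\{k=0\}} .
\end{equation}

\begin{algorithm}[ht]
\caption{AST-GT}\label{alg}
\begin{algorithmic}[1]
\Require Momentum $\beta\in[0,1]$, noise levels $\nu_0,\dots,\nu_{K-1}$, stepsize $\gamma=1/(4L)$.
\State Set $U_0=X_0=\one x_0^\top$ and $Y_{-1}=G_{-1}=0$.
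\For{$k=0,\dots,K-1$}
\State In $B_k$ rounds, node $i$ averages $\tau B_k$ stochastic gradients at $x_{i,k}$ to form row $i$ of $G_k$.
\State With a fresh mixing block $M_k$ of accuracy $\theta_k$, compute
\begin{align*}
Y_k&=M_k(Y_{k-1}+G_k-G_{k-1}),\\
U_{k+1}&=M_kX_k-\gamma Y_k,\\
X_{k+1}&=U_{k+1}+\beta(U_{k+1}-U_k).
\end{align*}
\EndFor
\end{algorithmic}
\end{algorithm}

Each message consists of two vectors, as in ST-GT, and each node stores
$\mathcal O(1)$ vectors. Define
\begin{equation}\label{eq:T}
T(\nu)=\frac{\sigma^2}{n\tau\nu}+\chi\log\Big(2+\frac{(1-\rho)\sigma^2}{\tau\nu}\Big),
\qquad R_0=\chi\log\Big(1+\frac{\zeta^2}{L\Delta}\Big).
\end{equation}
By Proposition~\ref{prop:mix}, the total number of sampling and mixing rounds is
\begin{equation}\label{eq:cost}
R=\mathcal O\Big(R_0+\sum_{k=0}^{K-1}T(\nu_k)\Big).
\end{equation}

\section{Connection to ST-GT and Multi-Gossip Methods}\label{sec:conn}

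\textbf{Gradient tracking perspective.}
Since $\one^\top M_k=\one^\top$, the row means obey
\begin{equation}\label{eq:mean}
\bar y_k=\bar g_k,\qquad \bar u_{k+1}=\bar x_k-\gamma\bar g_k,\qquad
\bar x_{k+1}=\bar u_{k+1}+\beta(\bar u_{k+1}-\bar u_k).
\end{equation}
As in ST-GT, the tracked quantity is an average of gradients over nodes and over
time. Here, however, the query point stays fixed within a phase, and the mean follows
Nesterov's method. To stop the momentum from amplifying the tracking error, we absorb
that error into a Bregman divergence, an idea of \citet{lilin2024}.

\textbf{Multi-gossip perspective.}
Tracking was combined with gradient accumulation and repeated gossip by
\citet{lu2021} and \citet{huangyuan2022}. Chebyshev mixing \citep{scaman2017}, growing
batches \citep{friedlander2012} and clustering around distant centers
\citep{peleg2000} are also standard. That the effect of noise depends on the whole
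spectrum of the mixing matrix is known as well \citep{vogels2022,takezawa2026}. Our
gain comes from the schedule \eqref{eq:param}. After the first phase, stability needs
only a constant mixing accuracy, and further mixing is used only to bring the noise
down to $\nu_k$. Lemma~\ref{lem:progress} shows that the resulting cost $T(\nu)$ per
step is optimal. Table~\ref{tab} compares the bounds.

\begin{table}[ht]
\centering\small
\caption{Rounds needed for accuracy $\epsilon$. We write $\kappa=L/\mu$,
$\mathsf S=\sigma^2/(\mu n\tau\epsilon)$, $\mathsf S'=L\Delta\sigma^2/(n\tau\epsilon^2)$ and
$\Lambda=\log(\Delta/\epsilon)$. The logarithms $\Gamma,\Gamma'$ are defined in
Section~\ref{sec:res}. Initialization terms are omitted, and methods with one query per
round are given batches of size $\tau$. The first row is \eqref{eq:source} with
$\epsilon'=2\epsilon/\mu$.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.6}
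\begin{tabular}{lll}
\toprule
Result & Graph & Complexity\\
\midrule
\multicolumn{3}{l}{\emph{Strongly convex}}\\
\citet{huang2025} & varying &
$\tilde{\mathcal O}\big(\mathsf S+\chi^2\kappa+\sqrt{\chi^3\kappa\sigma^2/(\mu\tau\epsilon)}\big)$\\
\citet{sunyuan2026} & fixed & $\tilde{\mathcal O}(\mathsf S\Lambda+\chi\sqrt\kappa\,\Lambda)$\\
\citet{kluger2026} & fixed & $\tilde{\mathcal O}(\mathsf S+\chi\sqrt\kappa\,\Lambda)$\\
Theorems~\ref{thm:sc} and~\ref{thm:lb} & both &
$\Theta\big(\mathsf S+\chi\sqrt\kappa\,(\Lambda+\Gamma\min\{\Gamma,\Lambda\})\big)$\\
\midrule
\multicolumn{3}{l}{\emph{Nonconvex}}\\
\citet{huang2025} & varying &
$\tilde{\mathcal O}\big(\mathsf S'+\chi^2L\Delta/\epsilon+L\Delta\sigma\sqrt{\chi^3/(\tau\epsilon^3)}\big)$\\
\citet{lu2021,yuan2022} & fixed &
$\tilde{\mathcal O}(\mathsf S'+\chi L\Delta/\epsilon)$, $\ \Omega(\mathsf S'+\chi L\Delta/\epsilon)$\\
\citet{huangyuan2022} & varying &
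$\tilde{\mathcal O}(\mathsf S'+\chi L\Delta/\epsilon)$, $\ \Omega(\mathsf S'+\chi L\Delta/\epsilon)$\\
Theorems~\ref{thm:nc} and~\ref{thm:lb} & both & $\Theta(\mathsf S'+\chi\Gamma' L\Delta/\epsilon)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Convergence Results}\label{sec:res}

\subsection{Assumptions}

\begin{assum}[Smoothness]\label{as:smooth}
The gradient of each $f_i$ is $L$-Lipschitz.
\end{assum}

\begin{assum}[Bounded variance]\label{as:var}
A query by node $i$ at $x$ returns $g_i(x;\xi)$, where $\xi$ is a fresh independent
sample, $\E g_i(x;\xi)=\nabla f_i(x)$ and $\E\|g_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2$.
\end{assum}

\begin{assum}[Convexity]\label{as:cvx}
Each $f_i$ is $\mu$-strongly convex with $\mu>0$. We write $\kappa=L/\mu$, and $x^*$
for the minimizer of $f$.
\end{assum}

\subsection{Strongly Convex Case}

Put
\[
\Lambda=\log\frac\Delta\epsilon,\qquad b=\frac{(1-\rho)\sigma^2}{\tau\sqrt{\mu L}\,\epsilon},
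\qquad\Gamma=\log(2+b),
\]
and
\begin{equation}\label{eq:Rsc}
R_{\rm sc}=\frac{\sigma^2}{\mu n\tau\epsilon}+\chi\sqrt\kappa\,\Lambda
+\chi\sqrt\kappa\,\Gamma\min\{\Gamma,\Lambda\}.
\end{equation}

\begin{thm}[Strongly convex case]\label{thm:sc}
Let Assumptions~\ref{as:net}--\ref{as:cvx} hold and $0<\epsilon\le\Delta/2$. With
$\alpha=1/(2\sqrt\kappa)$, run AST-GT with
\[
\beta=\frac{1-\alpha}{1+\alpha},\qquad
K=\Big\lceil\frac1\alpha\log\frac{16\Delta}\epsilon\Big\rceil,\qquad
\nu_k=\frac{\sqrt{\mu L}\,\epsilon}{500}\,e^{\alpha(K-k)/2}.
\]
Then it uses $\mathcal O(R_{\rm sc}+R_0)$ rounds, and the outputs $x_i^{\out}=u_{i,K}$ satisfy
\begin{equation}\label{eq:goalsc}
\frac1n\sum_{i=1}^n\E f(x_i^{\out})-f^*\le\epsilon .
\end{equation}
\end{thm}
\begin{proof}
The proof is in Appendix~\ref{app:sc}.
\end{proof}

\begin{rem}
To compare with \eqref{eq:source}, take setting (V) and $\epsilon=\mu\epsilon'/2$.
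Then \eqref{eq:goalsc} gives mean squared distance at most $\epsilon'$. The
statistical terms agree, and the factor $\kappa/(1-\rho)^2$ becomes
$\sqrt\kappa/(1-\rho)$. The last term of \eqref{eq:source} is replaced by at most
$\sqrt\kappa\,\Gamma^2/(1-\rho)$. Since $\Gamma^2=\mathcal O(1+\sqrt b)$, the bound
\eqref{eq:Rsc} is of no larger order than \eqref{eq:source} in any regime.
\end{rem}

\subsection{Nonconvex Case}

Put $b'=(1-\rho)\sigma^2/(\tau\epsilon)$, $\Gamma'=\log(2+b')$, and
\begin{equation}\label{eq:Rnc}
R_{\rm nc}=\frac{L\Delta}\epsilon\,T(\epsilon)
=\frac{L\Delta\sigma^2}{n\tau\epsilon^2}+\frac{\chi L\Delta}{\epsilon}\,\Gamma'.
\end{equation}

\begin{thm}[Nonconvex case]\label{thm:nc}
Let Assumptions~\ref{as:net}--\ref{as:var} hold and $0<\epsilon\le L\Delta$. Run AST-GT
with $\beta=0$, $K=\lceil96L\Delta/\epsilon\rceil$ and $\nu_k=\epsilon/600$. Let
$x_i^{\out}=x_{i,k}$ with $k$ uniform on $\{0,\dots,K-1\}$. Then the algorithm uses
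$\mathcal O(R_{\rm nc}+R_0)$ rounds, and
\begin{equation}\label{eq:goalnc}
\frac1n\sum_{i=1}^n\E\|\nabla f(x_i^{\out})\|^2\le\epsilon .
\end{equation}
\end{thm}
\begin{proof}
The proof is in Appendix~\ref{app:nc}.
\end{proof}

\begin{rem}
Replacing $b$ by $\min\{b,n\}$ does not change the order of $R_{\rm sc}$. Indeed, if
$b\le n^2$, this changes $\Gamma$ by a factor of at most $2$. If $b>n^2$, then
$\Gamma^2=\mathcal O(b/n)$, so the first term of \eqref{eq:Rsc} dominates the last.
The same holds for $b'$ and $R_{\rm nc}$. Thus $\Gamma$ and $\Gamma'$ are effectively
at most $\log(2+n)$. They are constants when $b$ and $b'$ are bounded, however large
$n$, $\kappa$ and $\zeta$ are.
\end{rem}

\subsection{Matching Lower Bounds}

Let $x_0=0$. A node \emph{knows} an oracle reply if it obtained the reply itself, or
if the reply could have been relayed to it along the graphs of the intervening rounds.
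An algorithm is \emph{zero-respecting} if every query point and output of a node is
supported on the union of the supports of the replies that it knows at that time.
This is the usual class for such bounds \citep{carmon2020,yuan2022}. It permits
randomization, messages of any size and arbitrary local updates. It contains ST-GT,
AST-GT and all linear-span methods.

\begin{thm}[Lower bounds]\label{thm:lb}
There is an absolute constant $C$ with the following property. Fix setting (V) or
(F), $\rho\in[1/2,1)$, $\sigma\ge0$, $\tau\ge1$ and $n\ge2$. In setting (F), assume
also that $n\ge\chi$.
\begin{itemize}
\item[(i)] If $\kappa\ge2$ and $\epsilon\le\Delta/C$, there is an instance satisfying
Assumptions~\ref{as:net}--\ref{as:cvx} on which every zero-respecting algorithm that
achieves \eqref{eq:goalsc} uses at least $R_{\rm sc}/C$ rounds.
\item[(ii)] If $\epsilon\le L\Delta/C$, there is an instance satisfying
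Assumptions~\ref{as:net}--\ref{as:var} on which every zero-respecting algorithm that
achieves \eqref{eq:goalnc} uses at least $R_{\rm nc}/C$ rounds.
\end{itemize}
Both instances have $f(0)-f^*\le\Delta$ and admit $\zeta^2=L\Delta$.
\end{thm}
\begin{proof}
The proof is in Appendix~\ref{app:lb}.
\end{proof}

\begin{rem}
If $\zeta^2\le L\Delta$, then $R_0\le\chi$. On this class, and in the range of
Theorem~\ref{thm:lb}, the minimax round complexities are therefore
$\Theta(R_{\rm sc})$ and $\Theta(R_{\rm nc})$. Since AST-GT does not move its query
point within a phase, local updates give no worst-case gain beyond a constant factor.
\end{rem}

\begin{rem}
The new term can dominate. Take $\rho=1/2$. If $b'=n$, then
$R_{\rm nc}\asymp(L\Delta/\epsilon)\log n$, whereas the earlier lower bounds in
Table~\ref{tab} give $L\Delta/\epsilon$. If $b=\Delta/\epsilon=n$, then
$R_{\rm sc}\asymp\sqrt\kappa\log^2n$, whereas the first two terms of \eqref{eq:Rsc}
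give $\sqrt\kappa\log n$. Hence no zero-respecting algorithm attains the earlier lower
bounds on all instances.
\end{rem}

\section{Conclusion}\label{sec:concl}

We have determined, up to absolute constants, the number of rounds needed for smooth
strongly convex and nonconvex distributed stochastic optimization, and AST-GT attains
it. The lower bounds concern zero-respecting algorithms with local outputs, general
unbiased oracles, and the worst network in each class. In setting (V) that network is
idle in most rounds when $\rho$ is near $1$. We do not determine the exact complexity
for time-varying graphs that must contract in every round, or for $\rho$ tending to $0$.
AST-GT also needs the problem parameters as input, and we have not tested it numerically.

\appendix
\section{Proof of the Main Results}\label{app}

\subsection{Supporting Lemmas}

In this subsection, Assumptions~\ref{as:net}--\ref{as:var} are in force. Let
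$E_k=G_k-\nabla F(X_k)$ and $h_k=\frac1n\sum_i\nabla f_i(x_{i,k})$, and define
\begin{gather*}
a_k=\tfrac1n\E\|\hat U_k\|^2,\qquad c_k=\tfrac1n\E\|\hat X_k\|^2,\qquad
e_k=\tfrac1n\E\|\hat Y_k\|^2,\\
q_k=\E\|\bar g_k\|^2,\qquad
d_k=\tfrac1n\E\|\nabla F(X_k)-\nabla F(\one\bar u_k^\top)\|^2 .
\end{gather*}
All of these are finite, by induction on $k$. The phase lengths are deterministic, so
$M_k$ is independent of everything computed before it is applied.

We first check that the noise in phase $k$ is at most $\nu_k$.

\begin{lem}[Noise level]\label{lem:noise}
For $0\le l\le k$,
\[
\E\|h_k\|^2\ge q_k-\nu_k,\qquad \tfrac1n\E\|(M_k-\J)E_l\|^2\le\nu_k .
\]
\end{lem}

\begin{proof}
Given the history before phase $l$, the rows of $E_l$ are independent and centered,
with second moments at most $\sigma^2/(\tau B_l)$. Hence
$q_k-\E\|h_k\|^2\le\sigma^2/(n\tau B_k)\le\nu_k$. For the same reason, and by
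\eqref{eq:mix}, \eqref{eq:param} and $B_l\ge\chi$,
\[
\tfrac1n\E\|(M_k-\J)E_l\|^2\le\tfrac1n\E\|M_k-\J\|^2\,\frac{\sigma^2}{\tau B_l}
\le\frac{(1-\rho)\theta_k\sigma^2}{\tau}\le\nu_k.\qedhere
\]
\end{proof}

Let $w_0=1$ and $w_k\le w_{k+1}\le2w_k$. For a nonnegative sequence $z$, write
$\Sigma_z=\sum_{k=0}^{K-1}w_kz_k$, so that $\sum_{k=1}^{K}w_kz_{k-1}\le2\Sigma_z$. The
next lemma serves both the convex and the nonconvex case.

\begin{lem}[Consensus and tracking errors]\label{lem:cons}
For every $\beta\in[0,1]$,
\[
L^2(\Sigma_c+w_Ka_K)\le6L\Delta+\tfrac3{20}\Sigma_d+\tfrac3{160}\Sigma_q+60\Sigma_\nu .
\]
\end{lem}

\begin{proof}
We have $\hat U_{k+1}=(M_k-\J)\hat X_k-\gamma\hat Y_k$ and
$\hat X_{k+1}=(1+\beta)\hat U_{k+1}-\beta\hat U_k$. Since $\theta_k\le1/200$,
\[
a_{k+1}\le\frac{c_k}{100}+\frac{e_k}{8L^2},\qquad c_{k+1}\le6a_{k+1}+3a_k .
\]
As $a_0=c_0=0$, weighted summation gives
$\Sigma_a+w_Ka_K\le\Sigma_c/50+\Sigma_e/(4L^2)$ and $\Sigma_c\le12\Sigma_a$. Therefore
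\begin{equation}\label{eq:ce}
L^2\Sigma_c\le4\Sigma_e,\qquad L^2w_Ka_K\le\tfrac12\Sigma_e .
\end{equation}
For $k\ge1$,
\[
\hat Y_k=(M_k-\J)\Big(\hat Y_{k-1}+\big[\nabla F(X_k)-\nabla F(\one\bar u_k^\top)\big]
+\big[\nabla F(\one\bar u_k^\top)-\nabla F(X_{k-1})\big]+E_k-E_{k-1}\Big).
\]
By \eqref{eq:mean}, $\frac1n\E\|\one\bar u_k^\top-X_{k-1}\|^2=\gamma^2q_{k-1}+c_{k-1}$.
We bound the squared norm of the five-term sum by five times the sum of the squared
norms. Smoothness and Lemma~\ref{lem:noise} then give
\[
e_k\le\tfrac1{40}\big(e_{k-1}+d_k+\tfrac1{16}q_{k-1}+L^2c_{k-1}\big)+10\nu_k .
\]
Since $E_0$ is centered, we also have $e_0\le\theta_0\zeta^2+\nu_0\le L\Delta+\nu_0$.
Summing with weights and using \eqref{eq:ce},
\[
\Sigma_e\le L\Delta+\tfrac1{40}\big(2\Sigma_e+\Sigma_d+\tfrac18\Sigma_q+8\Sigma_e\big)+10\Sigma_\nu .
\]
Thus $\frac34\Sigma_e\le L\Delta+\frac1{40}\Sigma_d+\frac1{320}\Sigma_q+10\Sigma_\nu$.
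By \eqref{eq:ce}, the left side of the claim is at most $\frac92\Sigma_e$, so
multiplying by $6$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sc}}\label{app:sc}

Note that $\alpha^2=\gamma\mu$ and $\alpha\le1/2$. Define
\[
v_k=\bar x_k+\frac{\bar x_k-\bar u_k}\alpha,\qquad
V_k=\E\Big[f(\bar u_k)-f^*+\frac\mu2\|v_k-x^*\|^2\Big].
\]
The following estimate uses the averaged linear model of \citet{jakovetic2014} and
keeps the Bregman term, as in \citet{lilin2024} and \citet{sunyuan2026}.

\begin{lem}[Optimality gap]\label{lem:gap}
Under the hypotheses of Theorem~\ref{thm:sc},
\[
V_{k+1}\le(1-\alpha)\Big(V_k-\frac{d_k}{2L}\Big)-\frac{3q_k}{32L}+\frac{\nu_k}{4L}+\frac L2c_k .
\]
\end{lem}

\begin{proof}
The affine function
$\mathcal A_k(x)=\frac1n\sum_i[f_i(x_{i,k})+\langle\nabla f_i(x_{i,k}),x-x_{i,k}\rangle]$
has gradient $h_k$. Averaging the standard inequalities for smooth, strongly convex
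functions over $i$ gives, for every $x$,
\begin{gather}
\frac\mu2\|x-\bar x_k\|^2\le f(x)-\mathcal A_k(x)
\le\frac L2\|x-\bar x_k\|^2+\frac L{2n}\|\hat X_k\|^2,\label{eq:model1}\\
f(x)-\mathcal A_k(x)\ge\frac1{2Ln}\|\nabla F(X_k)-\nabla F(\one x^\top)\|^2.\label{eq:model2}
\end{gather}
The conditional mean of $\bar g_k$ is $h_k$. So the upper bound in \eqref{eq:model1}
at $x=\bar u_{k+1}$ yields
\begin{equation}\label{eq:g1}
\E f(\bar u_{k+1})\le\E\mathcal A_k(\bar x_k)-\gamma\E\|h_k\|^2+\frac\gamma8q_k+\frac L2c_k .
\end{equation}
Let $z_k=(1-\alpha)v_k+\alpha\bar x_k$. From \eqref{eq:mean} and the value of $\beta$,
\[
v_{k+1}=\frac{\bar u_{k+1}-(1-\alpha)\bar u_k}{\alpha}=z_k-\frac\alpha\mu\bar g_k,\qquad
\alpha(z_k-x^*)=\bar x_k-(1-\alpha)\bar u_k-\alpha x^* .
\]
Expanding the square and using the convexity of $\|\cdot\|^2$, we get
\begin{align}
\frac\mu2\E\|v_{k+1}-x^*\|^2
&\le\frac{(1-\alpha)\mu}2\E\|v_k-x^*\|^2+\frac{\alpha\mu}2\E\|\bar x_k-x^*\|^2+\frac\gamma2q_k\notag\\
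&\quad+\E\big[(1-\alpha)\mathcal A_k(\bar u_k)+\alpha\mathcal A_k(x^*)-\mathcal A_k(\bar x_k)\big].\label{eq:g2}
\end{align}
By \eqref{eq:model1}, $\mathcal A_k(x^*)+\frac\mu2\|\bar x_k-x^*\|^2\le f^*$. By
\eqref{eq:model2}, $\E\mathcal A_k(\bar u_k)\le\E f(\bar u_k)-d_k/(2L)$. Add
\eqref{eq:g1} and \eqref{eq:g2}, insert these two bounds, and use
$\E\|h_k\|^2\ge q_k-\nu_k$ and $\gamma=1/(4L)$.
\end{proof}

Take $w_k=(1-\alpha)^{-k}$. Multiplying Lemma~\ref{lem:gap} by $w_{k+1}$ and summing,
\[
w_KV_K\le V_0-\frac{\Sigma_d}{2L}-\frac{3\Sigma_q}{32L}+\frac{\Sigma_\nu}{2L}+L\Sigma_c .
\]
Strong convexity gives $V_0\le2\Delta$. Add $\frac L2w_Ka_K$ to both sides and apply
Lemma~\ref{lem:cons}. The coefficients of $\Sigma_d$ and $\Sigma_q$ stay negative, so
\[
V_K+\frac L2a_K\le8\Delta e^{-\alpha K}+\frac{61}L\sum_{k=0}^{K-1}e^{-\alpha(K-k)}\nu_k
\le\frac\epsilon2+\frac{61\epsilon}{125}\le\epsilon .
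\]
Here we used $\sum_{j\ge1}e^{-\alpha j/2}\le2/\alpha=4\sqrt\kappa$. By smoothness,
$\frac1n\sum_if(u_{i,K})\le f(\bar u_K)+\frac L{2n}\|\hat U_K\|^2$, which proves
\eqref{eq:goalsc}.

It remains to count the rounds. With $j=K-k$,
\[
\sum_{k=0}^{K-1}T(\nu_k)=\frac{500\sigma^2}{n\tau\sqrt{\mu L}\,\epsilon}\sum_{j=1}^Ke^{-\alpha j/2}
+\chi\sum_{j=1}^K\log\big(2+500\,b\,e^{-\alpha j/2}\big).
\]
The first part is at most $2000\sigma^2/(\mu n\tau\epsilon)$. Each logarithm is at most
$\log502+\Gamma$, and it is at most $\log502$ once $j\ge2\Gamma/\alpha$. So the second
part is at most $\chi K\log502+\chi\Gamma\min\{K,2\Gamma/\alpha\}$. Since
$K=\mathcal O(\sqrt\kappa\Lambda)$, the theorem follows from \eqref{eq:cost}.\qed

\subsection{Proof of Theorem~\ref{thm:nc}}\label{app:nc}

Take $w_k=1$. Since $\beta=0$, we have $X_k=U_k$, and hence $d_k\le L^2c_k$.
Lemma~\ref{lem:cons} gives
\begin{equation}\label{eq:ncc}
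L^2\Sigma_c\le8L\Delta+\tfrac1{40}\Sigma_q+71\Sigma_\nu .
\end{equation}
We use smoothness, the identity $2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2$, the
bound $\E\|h_k-\nabla f(\bar x_k)\|^2\le L^2c_k$ and Lemma~\ref{lem:noise} to obtain
\begin{align*}
\E f(\bar x_{k+1})&\le\E f(\bar x_k)-\gamma\E\langle\nabla f(\bar x_k),h_k\rangle+\frac\gamma8q_k\\
&\le\E f(\bar x_k)-\frac\gamma2\Big(\E\|\nabla f(\bar x_k)\|^2+\frac34q_k-\nu_k-L^2c_k\Big).
\end{align*}
Hence $\sum_k\E\|\nabla f(\bar x_k)\|^2\le8L\Delta-\frac34\Sigma_q+\Sigma_\nu+L^2\Sigma_c$.
Moreover, $\frac1n\sum_i\E\|\nabla f(x_{i,k})\|^2\le2\E\|\nabla f(\bar x_k)\|^2+2L^2c_k$.
Together with \eqref{eq:ncc}, these bounds give
\[
\frac1{nK}\sum_{k=0}^{K-1}\sum_{i=1}^n\E\|\nabla f(x_{i,k})\|^2
\le\frac{48L\Delta+286\Sigma_\nu}{K}\le\frac\epsilon2+\frac{286\epsilon}{600}\le\epsilon .
\]
By \eqref{eq:cost}, the number of rounds is
$\mathcal O(R_0+KT(\epsilon/600))=\mathcal O(R_0+R_{\rm nc})$.\qed

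\subsection{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

We first build a network in which information spreads slowly. We then show that each
link of a noisy chain costs $\Omega(T(\nu))$ rounds on it, and finally choose the chains.

For an interval $I$ of $|I|\ge0$ consecutive rounds, let $N_I$ be the maximum over $i$
of the number of nodes, including $i$, from which a message can be relayed to $i$ during
$I$. A \emph{crossing} between two sets of nodes is a relay from one set to the other.

\begin{lem}[Hard network]\label{lem:net}
There is an absolute constant $A\ge1$ with the following property. For $n$ and $\rho$
as in Theorem~\ref{thm:lb}, there are a network in the given setting and disjoint node
sets $S_0,S_1$, each of size at least $n/10$, such that:
\begin{itemize}
\item[(a)] $\E N_I\le\dfrac{A}{(1-\rho)\chi}\,e^{A|I|/\chi}$ for every interval $I$;
\item[(b)] for $m\ge2$, the probability that the first $R$ rounds allow $m-1$ successive
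crossings between $S_0$ and $S_1$ is at most $AR/(m\chi)$.
\end{itemize}
\end{lem}

\begin{proof}
By \citet{alon2021}, for every $d\ge3$, every $\delta>0$ and all large $N$ with $Nd$
even, there is a $d$-regular graph on $N$ vertices whose nontrivial adjacency
eigenvalues have modulus at most $2\sqrt{d-1}+\delta$. Fix an integer $n_0$ such that for
all $N\ge n_0$ there is a $4$-regular graph $\mathcal H_N$ with bound $7/2$.

If $n\ge n_0$, let $H$ be the cube of the random walk matrix of $\mathcal H_n$.
Otherwise let $H=\J$. Then $H$ is symmetric and doubly stochastic, and
$\|H-\J\|_2^2\le(7/8)^6<1/2$. Each row has at most $D=\max\{64,n_0\}$ nonzero entries.
Put $\chi_0=\max\{102,9n_0\}$. In the first two cases below, $S_0$ and $S_1$ are any
disjoint sets of size $\lfloor n/2\rfloor$.

\emph{Setting (V).} Independently in each round, let $W_r=H$ with probability
$2/\chi=2(1-\rho)$, and $W_r=\I$ otherwise. Then $\E\|W_r-\J\|_2^2\le\rho$. If $I$
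contains $k$ rounds with $W_r=H$, then $N_I\le(D+1)^k$. Hence
$\E N_I\le(1+2D/\chi)^{|I|}$, which gives (a). Each crossing needs such a round, so
Markov's inequality bounds the probability in (b) by $2R/(\chi(m-1))\le4R/(m\chi)$.

\emph{Setting (F) with $\chi\le\chi_0$.} Take $W=H$. Then $N_I\le(D+1)^{|I|}$, and $m-1$
crossings need $R\ge m/2$. Since $1\le\chi\le\chi_0$, both claims follow.

\emph{Setting (F) with $\chi>\chi_0$.} Let $\ell=\lfloor\chi/\chi_0\rfloor$ and
$N=\lfloor n/(1+8\ell)\rfloor$. Then $\ell\asymp\chi$, and $N\ge n_0$ because
$n\ge\chi\ge9n_0\ell$. Replace each of the $2N$ edges of $\mathcal H_N$ by a path with
between $4\ell$ and $8\ell$ interior nodes, so that there are exactly $n$ nodes in all.
This is possible because $0\le n-N(1+8\ell)\le8\ell$. Let $\mathcal L$ be the Laplacian
of the new graph and $W=\I-\mathcal L/8$. The degrees are at most $4$, so $W$ is doubly
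stochastic and positive semidefinite.

To bound the spectral gap, take $z\in\R^n$ and add a constant so that $z$ has mean zero
over the original vertices. Let $\mathcal E=z^\top\mathcal Lz=\sum_e\mathcal E_e$, where
$\mathcal E_e$ is the contribution of the path $e$. The Laplacian gap of $\mathcal H_N$
is at least $1/2$. So by the Cauchy--Schwarz inequality along each path,
\[
\sum_{u\in\mathcal H_N}z_u^2\le2\sum_{uu'\in E(\mathcal H_N)}(z_u-z_{u'})^2\le18\ell\,\mathcal E .
\]
An interior node $v$ of a path $e$ with endpoint $u$ satisfies
$z_v^2\le2z_u^2+16\ell\mathcal E_e$. Summing over all nodes,
\[
\|z\|^2\le(1+64\ell)\,18\ell\,\mathcal E+128\ell^2\mathcal E\le1300\ell^2\mathcal E .
\]
Since $\|(\I-\J)z\|\le\|z\|$, it follows that
$\|W-\J\|_2^2\le\|W-\J\|_2\le1-1/(10400\ell^2)\le1-\chi^{-2}=\rho$.

A shortest route of length at most $t$ contains at most $1+t/\ell$ original vertices,
and each of the $2N$ paths meets at most six others. So a ball of radius $t$ is covered
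by $7^{1+t/\ell}$ paths, each with at most $10\ell$ nodes. Thus
$N_I\le70\ell\cdot7^{|I|/\ell}$. This gives (a), because $1/((1-\rho)\chi)=\chi$.

Finally, number the interior nodes of each path from one end. Put those numbered
$1,\dots,\ell$ in $S_0$ and those numbered $2\ell+1,\dots,3\ell$ in $S_1$. Both sets have
$2N\ell\ge n/10$ nodes, as $n\le17N\ell$. Their distance exceeds $\ell$, so $m-1$
crossings need $R\ge m\ell/2$. This gives (b).
\end{proof}

Fix this network. Write $x^{(l)}$ for the $l$-th coordinate of $x$, and let
$\prog(x)=\max\{l:x^{(l)}\ne0\}$, with $\prog(0)=0$. We call $(f_i)$ a \emph{chain with
levels} $s_1,\dots,s_p>0$ if, whenever $l=\prog(x)+1\le p$,
\begin{equation}\label{eq:chain}
\prog(\nabla f_i(x))\le l,\qquad
|\partial_lf_i(x)|^2\le s_l\,1_{\{i\in S_{l\bmod2}\}}\qquad\text{for all }i .
\end{equation}
We give a chain the following oracle, after \citet{arjevani2023}. Let $\xi$ be uniform on
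$[0,1]$ and $\pi_l=\min\{1,s_l/\sigma^2\}$, with $\pi_l=1$ if $\sigma=0$. The reply
$g_i(x;\xi)$ is $\nabla f_i(x)$ with coordinate $l=\prog(x)+1$ multiplied by
$1_{\{\xi\le\pi_l\}}/\pi_l$. If $\prog(x)=p$, the reply is exact. This oracle is
unbiased, and its variance is at most $s_l(1/\pi_l-1)\le\sigma^2$.

\begin{lem}[Cost of progress]\label{lem:progress}
Consider a chain, integers $2\le m\le j\le p$, and a number $\nu\ge\max_{j-m<l\le j}s_l$.
Suppose that a zero-respecting algorithm with $R$ rounds has
$\mathbb P(\prog(x_i^{\out})\ge j)\ge1/2$ for some node $i$. Then $R\gtrsim m\,T(\nu)$.
\end{lem}

\begin{proof}
Assign in advance an independent sample $\xi$ to each of the $n\tau R$ query slots. Let
$\mathsf P=\mathbb P(\prog(x_i^{\out})\ge j)$. On this event, node $i$ finally knows a
reply with $\prog\ge j$. Choose an earliest such reply. Every reply known when it was
requested has $\prog<j$, and therefore so does its query point. By \eqref{eq:chain}, the
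query point has $\prog$ exactly $j-1$, the querying node lies in $S_{j\bmod2}$, and the
sample is at most $\pi_j$. That node already knew a reply with $\prog\ge j-1$, so the
argument can be repeated.

We obtain $m$ distinct slots, which we list in time order and call a \emph{witness}. The
reply of each slot is known at the next slot, and the last reply is known to $i$ at the
end. The nodes of the slots alternate between $S_0$ and $S_1$. By Lemma~\ref{lem:net}(b),
\begin{equation}\label{eq:p1}
\mathsf P\le AR/(m\chi).
\end{equation}
This proves the lemma if $\sigma=0$. Otherwise put $\pi=\nu/\sigma^2$ and
$b_\nu=(1-\rho)/(\tau\pi)$. All $m$ samples of a witness are at most $\pi$, so Markov's
inequality gives
\begin{equation}\label{eq:p2}
\mathsf P\le n\tau R\pi/m .
\end{equation}

Next we count the possible witnesses backwards from node $i$. Let
$r_1\le\dots\le r_m$ be their rounds, and put $r_{m+1}=R+1$ and $t_l=r_{l+1}-r_l$. The
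gaps $t_l\ge0$ determine the rounds, and $\sum_lt_l\le R$. The $l$-th reply is relayed
during $I_l=\{r_l,\dots,r_{l+1}-1\}$. So for given gaps and a given realization of the
network, there are at most $\prod_l\tau N_{I_l}$ candidate sequences of distinct slots.
The samples are independent of the network, so each candidate has all its samples at
most $\pi$ with probability at most $\pi^m$. The intervals $I_l$ are disjoint, so the
$N_{I_l}$ are independent. By Lemma~\ref{lem:net}(a),
\begin{align}
\mathsf P&\le\Big(\frac{A}{b_\nu\chi}\Big)^m\sum_{t_1+\dots+t_m\le R}e^{A\sum_lt_l/\chi}\notag\\
&\le\Big(\frac{A}{b_\nu\chi}\Big)^me^{2AR/\chi}\Big(\sum_{t\ge0}e^{-At/\chi}\Big)^m
\le e^{2AR/\chi}\Big(\frac{2A}{b_\nu}\Big)^m.\label{eq:p3}
\end{align}
The last step uses $\sum_{t\ge0}e^{-At/\chi}\le1+\chi/A\le2\chi$.

Since $\mathsf P\ge1/2$, the bounds \eqref{eq:p1}--\eqref{eq:p3} give
\[
R\ge\frac{m\chi}{2A},\qquad R\ge\frac{m\sigma^2}{2n\tau\nu},\qquad
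R\ge\frac{m\chi}{2A}\log\frac{b_\nu}{4A}.
\]
The claim follows because $\log(2+b_\nu)\le\log(2+4A)+\max\{0,\log(b_\nu/(4A))\}$.
\end{proof}

Both instances are built from functions $\phi_l$, called links, where $\phi_l$ depends
only on $x^{(l-1)}$ and $x^{(l)}$, and $x^{(0)}$ is a constant. Define
\[
\psi_i=\frac n{|S_e|}\sum_{l\equiv e\ (\mathrm{mod}\ 2)}\phi_l
\quad\text{for }i\in S_e,\ e\in\{0,1\},\qquad \psi_i=0\quad\text{for all other }i.
\]
Then $\frac1n\sum_i\psi_i=\sum_l\phi_l$. The links in each $\psi_i$ involve disjoint
coordinates, and their weight is at most $10$. We will also use
\begin{equation}\label{eq:Tscale}
T(t\nu)\ge T(\nu)/t\qquad\text{for }t\ge1,
\end{equation}
which follows from the concavity of $z\mapsto\log(2+z)$.

\medskip\noindent\textbf{Proof of (i).}
We truncate the slopes of Nesterov's quadratic chain in a way that keeps its minimizer.
Let $\eta=L/40$, $\omega=2\operatorname{arsinh}\sqrt{10/\kappa}$ and $\lambda=e^{-\omega}$.
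Then
\[
\mu\lambda=\eta(1-\lambda)^2,\qquad \omega\asymp1-\lambda\asymp\kappa^{-1/2},\qquad\lambda\asymp1 .
\]
Define $a>0$ by $\eta a^2(1-\lambda)=\Delta$, and let $\delta_l=a\lambda^{l-1}(1-\lambda)$.
Let $\mathrm{hub}_\delta(t)$ equal $t^2/2$ for $|t|\le\delta$ and $\delta|t|-\delta^2/2$
otherwise. With $x^{(0)}=a$, set
\[
\phi_l(x)=\mathrm{hub}_{\delta_l}\big(x^{(l-1)}-x^{(l)}\big)\quad(1\le l\le p),\qquad
\phi_{p+1}(x)=\frac{1-\lambda}2\big(x^{(p)}\big)^2,
\]
and $f_i(x)=\frac\mu2\|x\|^2+\eta\psi_i(x)$. Each link is convex and $2$-smooth. So $f_i$
is $\mu$-strongly convex, and it is smooth with constant $\mu+20\eta\le L$.

If $l=\prog(x)+1\le p$, all links after the $l$-th have zero gradient at $x$. Also
$|\mathrm{hub}_{\delta_l}'|\le\delta_l$. Hence \eqref{eq:chain} holds with
\[
s_l=(10\eta\delta_l)^2\asymp\sqrt{\mu L}\,\Delta\lambda^{2l}.
\]
Since $f\ge0$, we have $f(0)-f^*\le\eta\delta_1a=\Delta$. Moreover
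$\frac1n\sum_i\|\nabla f_i(0)\|^2\le10\eta^2\delta_1^2\le L\Delta$, so $\zeta^2=L\Delta$
is admissible.

At the point with coordinates $a\lambda^l$, we have
$\partial_lf=\mu a\lambda^l-\eta\delta_l+\eta\delta_{l+1}=0$ for all $l\le p$. So this
point is $x^*$. If $p=j+\lfloor1/\omega\rfloor$ and $\prog(x)<j$, then
\[
f(x)-f^*\ge\frac{\mu a^2}2\sum_{l=j}^p\lambda^{2l}\ge\frac{\mu a^2\lambda^{2j}}{2e^2\omega}
\ge\frac{\Delta\lambda^{2j}}{C_1}
\]
for an absolute constant $C_1$. Let $j$ be the largest integer with
$\Delta\lambda^{2j}\ge4C_1\epsilon$, and take $p$ as above. If $C$ is large enough, then
\[
j\asymp\sqrt\kappa\,\Lambda,\qquad j\ge\lceil\sqrt\kappa\rceil\ge2,\qquad
\Delta\lambda^{2j}\asymp\epsilon .
\]
Every point with $\prog(x)<j$ has error at least $4\epsilon$. Hence \eqref{eq:goalsc}
forces $\mathbb P(\prog(x_i^{\out})\ge j)\ge3/4$ for some $i$. The levels $s_l$ with
$j-m<l\le j$ are $\mathcal O(\sqrt{\mu L}\,\epsilon\,e^{2\omega m})$. By
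Lemma~\ref{lem:progress} and \eqref{eq:Tscale}, for every $2\le m\le j$,
\[
R\gtrsim\frac{m\sigma^2e^{-2\omega m}}{n\tau\sqrt{\mu L}\,\epsilon}
+m\chi\log\big(2+be^{-2\omega m}\big).
\]
Three choices of $m$ give the three terms of \eqref{eq:Rsc}.
\begin{itemize}
\item For $m=\lceil\sqrt\kappa\rceil$, we have $\omega m=\mathcal O(1)$, so
$R\gtrsim\sigma^2/(\mu n\tau\epsilon)$.
\item For $m=j$, we get $R\gtrsim\chi\sqrt\kappa\,\Lambda$.
\item For $m=\min\{j,\,2+\lfloor\Gamma/(4\omega)\rfloor\}$, we have
$m\gtrsim\sqrt\kappa\min\{\Lambda,\Gamma\}$ and $e^{-2\omega m}\gtrsim e^{-\Gamma/2}$.
Since $\log(2+be^{-\Gamma/2})\ge\log\big((2+b)e^{-\Gamma/2}\big)=\Gamma/2$, we get
$R\gtrsim\chi\sqrt\kappa\,\Gamma\min\{\Gamma,\Lambda\}$.
\end{itemize}
Thus $R\gtrsim R_{\rm sc}$.

\medskip\noindent\textbf{Proof of (ii).}
Let $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$ and $\Psi(t)=0$ otherwise. Let
$\Phi(t)=\sqrt e\int_{-\infty}^te^{-u^2/2}\,du$. With $x^{(0)}=1$, set
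\[
\phi_l(x)=\Psi(-x^{(l-1)})\Phi(-x^{(l)})-\Psi(x^{(l-1)})\Phi(x^{(l)}),\qquad
\phi=\sum_{l=1}^p\phi_l .
\]
We use two facts from \citet{carmon2020}, restated in \citet[Lemma~2]{arjevani2023}.
First, $\phi(0)-\inf\phi\le12p$. Second, $\|\nabla\phi(x)\|\ge1$ whenever $x^{(p)}=0$.
The functions $\Psi$, $\Phi$ and their first two derivatives are bounded. So the gradient
and the Hessian of each link have norm at most an absolute constant $C_2$. Put
\[
\eta=\frac L{10C_2},\qquad a=\frac{2\sqrt\epsilon}\eta,\qquad
p=\Big\lfloor\frac{\eta\Delta}{48\epsilon}\Big\rfloor,\qquad f_i(x)=\eta a^2\psi_i(x/a).
\]
Each $f_i$ is $L$-smooth, and $f(0)-f^*\le12p\eta a^2\le\Delta$. Since $\Psi$ vanishes
near $0$, a link $\phi_l$ has zero gradient wherever $x^{(l-1)}=0$. Hence
\eqref{eq:chain} holds with $s_l=(10C_2\eta a)^2=400C_2^2\epsilon$. If $C$ is large
enough, then $p\ge2$, $p\asymp L\Delta/\epsilon$, and
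$\|\nabla f_i(0)\|^2\le s_1\le L\Delta$ for all $i$.

Every point with $\prog(x)<p$ has $\|\nabla f(x)\|^2\ge\eta^2a^2=4\epsilon$. Hence
\eqref{eq:goalnc} forces $\mathbb P(\prog(x_i^{\out})\ge p)\ge3/4$ for some $i$.
Lemma~\ref{lem:progress} with $m=j=p$, together with \eqref{eq:Tscale}, gives
$R\gtrsim p\,T(\epsilon)\asymp R_{\rm nc}$.\qed

\end{document}
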